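# A square-root law for the continuity of one-way distillable entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-way distillable entanglement is often estimated by comparing a state with a simpler one nearby. Zhu, Zhu and Wang stated such an estimate, with leading term $2\varepsilon\log d$, for states at trace distance $\varepsilon$ from the anti-degradable set. We show that linear estimates do not extend to general pairs of states. For every $d\ge2$ and $0<\varepsilon\le1$, we construct a $d\otimes d$ state that loses at least $c\sqrt\varepsilon\log d-4$ ebits of one-way distillable entanglement under white noise of weight $\varepsilon$, where $c>0$ is universal. With a matching upper bound, this shows that the modulus of continuity is $\Theta(\sqrt\varepsilon\log d)$ whenever $\sqrt\varepsilon\log d$ exceeds a universal constant. The square root is caused by regularization, since every fixed block length obeys a linear bound. Our example also shows that the original proof of the anti-degradable estimate is invalid. We give a different proof of that estimate, improve the companion estimate in terms of the map distance, and show that both leading coefficients are optimal.

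## I. Introduction

### A. Background

Entanglement distillation turns many copies of a noisy state $\rho_{AB}$ into maximally entangled pairs. When only Alice may send classical messages, the optimal rate is the *one-way distillable entanglement* $E_{D,\to}(\rho_{AB})$. Devetak and Winter [2] expressed it as a limit of optimizations over arbitrarily many copies. This limit can rarely be evaluated, so estimates usually start from states for which it is known, such as degradable and anti-degradable states [3].

Zhu, Zhu and Wang [1] pursued two such comparisons. The first removes the largest anti-degradable component of a state and bounds what remains. The second uses a distance to the anti-degradable set. For a state at trace distance $\varepsilon$ from that set, their Proposition 3 reads
$$E_{D,\to}(\rho_{AB})\le 2\varepsilon\log|A|+g(\varepsilon),\tag{1}$$
where $g(\varepsilon)=(1+\varepsilon)h\big(\tfrac{\varepsilon}{1+\varepsilon}\big)\le 2$ and $h$ is the binary entropy. Their argument uses anti-degradability only in its last line. It therefore suggests a much stronger statement: that the right side of (1) bounds $|E_{D,\to}(\rho)-E_{D,\to}(\sigma)|$ for *any* two states at distance $\varepsilon$.

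Linear bounds of this type hold for the conditional entropy [4], [5], the regularized relative entropy of entanglement [5], and the quantum capacity in the diamond norm [6]. For $E_{D,\to}$, uniform continuity was stated by Boche and Janßen [7]. Singh and Wilde [8, App. D.3] recently gave an independent proof, which is linear in $\varepsilon$ when Alice's marginals agree. For the two-way distillable entanglement, Schmitt and Sutter [9] proved a bound with leading term $4\sqrt\varepsilon\log d$. All of these are upper bounds. To our knowledge, no example has excluded a linear bound for $E_{D,\to}$.

### B. Main contributions

Define the modulus of continuity
$$\Omega(d,\varepsilon):=\sup\big\{|E_{D,\to}(\rho)-E_{D,\to}(\sigma)|:\ \rho,\sigma\text{ states on }\mathbb C^d\otimes\mathbb C^d,\ \tfrac12\|\rho-\sigma\|_1\le\varepsilon\big\}.$$
We prove that for all $d\ge2$ and $0<\varepsilon\le1$,
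$$c\sqrt\varepsilon\log d-4\ \le\ \Omega(d,\varepsilon)\ \le\ 5\sqrt\varepsilon\log d+2,\qquad c=3\cdot10^{-6}.\tag{2}$$
The lower bound is the main result (Theorem 4). It is informative when $\log d$ is large compared with $\varepsilon^{-1/2}$, and $c$ has not been optimized. It already holds for white noise, and for depolarizing noise on Alice's side. The same noise on Bob's side costs at most $2\varepsilon\log d+g(\varepsilon)$.

The example pairs a state modelled on retro-correctable and rocket channels with an erasure state, a combination known to be superadditive [11]–[13]. We add to each a qubit that gives Alice a faint hint about the noise. A joint measurement of about $1/\varepsilon$ hints raises the rate by order $\sqrt\varepsilon\log d$. Noise of weight $\varepsilon$ makes the second state anti-degradable, and we prove a converse, valid at every block length, showing that a fixed fraction of the gain is then lost.

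Thus the argument given for (1) proves too much. We show by another route that (1) is nevertheless true. We also reduce the leading coefficient in [1, Proposition 4] from $4$ to the optimal value $1$.

Section II contains the preliminaries and the continuity bounds. Section III constructs and analyzes the example. Section IV lists open questions, and the appendices contain the deferred proofs.

## II. Continuity bounds

### A. Preliminaries

Systems are finite-dimensional and logarithms are binary. We write $\pi$ for a maximally mixed state, $\Phi$ for the standard maximally entangled state, $S$ for the entropy of quantum and classical systems alike, and $I_c(A\rangle B)=-S(A|B)$. By [2],
$$E_{D,\to}(\rho)=\sup_n\frac1nE^{(1)}_{D,\to}(\rho^{\otimes n}),\qquad E^{(1)}_{D,\to}(\rho)=\max_T I_c(A'\rangle BM)_{T(\rho)},\tag{3}$$
where $T:A\to A'M$ ranges over instruments with classical outcome $M$. One Kraus operator per outcome suffices. Local operations do not increase $E_{D,\to}$.

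As a function of the state, $f=S(A|B)$ satisfies
$$0\le f\big(p\rho+(1-p)\sigma\big)-pf(\rho)-(1-p)f(\sigma)\le h(p).\tag{4}$$
Weak monotonicity is the inequality $S(A|B)+S(A|B')\ge0$.

A state $\rho_{AB}$ with purification $\phi_{ABE}$ is *anti-degradable* if a channel $\mathcal D_{E\to B}$ maps $\rho_{AE}$ to $\rho_{AB}$. Equivalently, it has an extension to $ABB'$ that is invariant under exchanging $B$ and $B'$. Such states have $E_{D,\to}=0$ [3]. The two distances used in [1] are
$$\varepsilon_{\rm set}=\min_{\sigma\text{ anti-degradable}}\tfrac12\|\rho-\sigma\|_1,\qquad \varepsilon_{\rm map}=\min_{\mathcal D}\tfrac12\|\rho_{AB}-\mathcal D(\rho_{AE})\|_1 .$$

### B. Linear and square-root bounds

In this subsection $d=\min\{|A|,|B|\}$. The proofs are in Appendix A.

**Proposition 1.** *If $\rho_A=\sigma_A$ and $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\varepsilon\le1$, then*
$$|E_{D,\to}(\rho)-E_{D,\to}(\sigma)|\le2\varepsilon\log d+g(\varepsilon).$$

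**Proposition 2.** *If $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\varepsilon\le1$ and $\delta=\min\{1,\varepsilon+\sqrt{2\varepsilon}\}$, then*
$$|E_{D,\to}(\rho)-E_{D,\to}(\sigma)|\le2\delta\log d+g(\delta).$$

These two bounds follow the plan of [8]: align Alice's marginals, then replace one copy at a time as in [6]. Proposition 2 gives the upper bound in (2).

**Proposition 3.** *Every state $\rho_{AB}$ satisfies*
$$E_{D,\to}(\rho)\le2\varepsilon_{\rm set}\log|A|+g(\varepsilon_{\rm set})\qquad\text{and}\qquad E_{D,\to}(\rho)\le\varepsilon_{\rm map}\log d+g(\varepsilon_{\rm map}/2).$$
*Neither leading coefficient can be decreased.*

**Remark 1.** The first inequality is (1). The proof in [1, App. C] applies the continuity bound for $S(A'|B^nM)$ with the dimension $|A|$ of one copy, although $A'$ is the output of an instrument on $n$ copies. If that step were valid, it would give $\Omega(d,\varepsilon)\le2\varepsilon\log d+2$, contradicting (2). Our proof uses the symmetric-side-channel functional of Smith, Smolin and Winter [10] instead. The second inequality improves the bound $4\varepsilon_{\rm map}\log|B|+2g(\varepsilon_{\rm map})$ of [1, Proposition 4].

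## III. Loss of distillable entanglement under white noise

**Theorem 4.** *Let $c=3\cdot10^{-6}$. For every $d\ge2$ and $0<\varepsilon\le1$ there is a state $\rho_{AB}$ on $\mathbb C^d\otimes\mathbb C^d$ such that, for every state $\tau_B$,*
$$E_{D,\to}\big((1-\varepsilon)\rho_{AB}+\varepsilon\,\pi_A\otimes\tau_B\big)\le E_{D,\to}(\rho_{AB})-c\sqrt\varepsilon\log d+4 .$$

The choice $\tau_B=\pi_B$ is white noise, and $\tau_B=\rho_B$ is depolarizing noise on Alice's side.

### A. The states

Fix a prime $q$ and an integer $k\ge400$, and put
$$L=\log q,\qquad \lambda=\frac1{400},\qquad R_0=40-\frac{1+\lambda}4 .$$

Let $\{|u,y\rangle\}_{y\in\mathbb F_q}$, for $u=0,\dots,q$, be a complete set of mutually unbiased bases of $\mathbb C^q$ [15]. For every operator $\xi$,
$$\sum_{u,y}\langle u,y|\xi|u,y\rangle\,|u,y\rangle\langle u,y|=\xi+(\operatorname{Tr}\xi)\,\mathbb 1.\tag{5}$$
Let $Y^u$ be the outcome of measuring $C$ in basis $u$. For every state on $CWW'$ and $u\ne u'$, the uncertainty relation with quantum memory [16] states that
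$$S(Y^u|W)+S(Y^{u'}|W')\ge L.\tag{6}$$

Let $\Gamma_v$, for $v\in\mathbb F_q^{80}$, be the Weyl operators on $(\mathbb C^q)^{\otimes40}$. They satisfy $\Gamma_0=\mathbb 1$ and $\Gamma_v^\dagger\Gamma_{v'}\propto\Gamma_{v'-v}$. Conjugation by a uniformly random $\Gamma_v$ is the completely depolarizing channel.

The hints are the qubit states
$$|\psi_x\rangle=\frac{2\sqrt k\,|0\rangle+(-1)^x|1\rangle}{\sqrt{4k+1}},\qquad x\in\{0,1\}.$$
They satisfy $1-|\langle\psi_0|\psi_1\rangle|^2\le1/k$. For $a\ge a'\ge0$, computing the trace and determinant shows that $a'\psi_x-a\psi_{1-x}$ has eigenvalues $\mu\ge0$ and $-(\mu+a-a')$, where
$$\mu(\mu+a-a')\le aa'/k.\tag{7}$$

**Definition 1.** In the *main state* $\gamma$, Alice holds $FCP$, and Bob holds $Q$ and classical registers $XUV$. With $|P|=|Q|=q^{40}$ and $x,u,v,y$ independent and uniform,
$$\gamma=\mathbb E_{x,u,v,y}\ (\psi_x)_F\otimes|u,y\rangle\langle u,y|_C\otimes(\mathbb 1\otimes\Gamma_{xyv})\Phi_{PQ}(\mathbb 1\otimes\Gamma_{xyv})^\dagger\otimes|x,u,v\rangle\langle x,u,v|_{XUV}.$$
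Here $xyv$ is the vector $v$ multiplied by the scalar $xy\in\mathbb F_q$. In the *helper state* $\beta$, Alice holds $GH$ and Bob holds $W$, where $|H|=q$ and $W=\mathbb C^q\oplus\mathbb C|\bot\rangle$:
$$\beta=\frac{1-\lambda}2(\psi_1)_G\otimes\Phi_{HW}+\frac12(\psi_0+\lambda\psi_1)_G\otimes\pi_H\otimes|\bot\rangle\langle\bot|_W .$$

When $x=1$, the pair $PQ$ carries an error labelled by $y$. Alice holds $y$, but in a basis known only to Bob. She can teleport $C$ to him through a helper, provided that it is not erased.

The helper can be generated from a uniform bit $s$. Alice receives the hint $\psi_s$. The pair $HW$ is erased with certainty if $s=0$, and with probability $\lambda$ if $s=1$. Alice therefore wants to match main states having $x=1$ with helpers having $s=1$.

### B. Lower bound with the noiseless helper

**Proposition 5.** $\displaystyle E_{D,\to}(\gamma\otimes\beta)\ge\Big(R_0+\frac{3}{80\sqrt k}\Big)L.$

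**Proof.** Take $k$ copies, indexed by $\mathbb Z_k$, and put $\hat x_j=(-1)^{x_j}$ and $\hat s_i=(-1)^{s_i}$. Let $|\mathbf 0\rangle$ be the all-zero string of $k$ qubits, and let $|1_j\rangle$ be the string whose only $1$ is at position $j$. For $t\in\mathbb Z_k$ and $w\in\{\pm1\}^k$, define on $F^kG^k$
$$|\varphi_{t,w}\rangle=|\mathbf 0\rangle|\mathbf 0\rangle+\sqrt k\sum_jw_j|1_j\rangle|1_{j+t}\rangle .$$
The operators $\frac1{k2^k}|\varphi_{t,w}\rangle\langle\varphi_{t,w}|$ sum to the projector onto the span of $|\mathbf 0\rangle|\mathbf 0\rangle$ and all $|1_j\rangle|1_i\rangle$. Alice measures the POVM consisting of these operators and one failure outcome. Then
$$\Pr[t,w\mid x,s]=\frac{\zeta}{k2^k}\Big(1+\frac1{4\sqrt k}\sum_jw_j\hat x_j\hat s_{j+t}\Big)^2,\qquad\zeta=\Big(1+\frac1{4k}\Big)^{-2k}\ge e^{-1/2}.$$
Only the cross term of the square is odd in $\hat x$, so
$$\mathbb E\big[\hat x_j\hat s_i\,\mathbf 1\{\text{outcome }(t,w)\}\big]=\frac{\zeta}{k2^k}\,\frac{w_j}{2\sqrt k}\,\delta_{i,j+t}.\tag{8}$$
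These terms sum to zero over $w$. Since $\mathbb E[\hat x_j\hat s_i]=0$, the corresponding expectation for the failure outcome is zero.

Alice now chooses a bijection $j\mapsto j^*$ from main states to helpers. On failure she takes $j^*=j$. On outcome $(t,w)$ she takes $j^*=j+t$ if $w_j=+1$. On the set $\{j:w_j=-1\}$ she first applies a cyclic permutation of that set and then adds $t$. This cycle has a fixed point only when the set is a singleton. By (8),
$$\mathbb E\sum_j\hat x_j\hat s_{j^*}=\frac\zeta{2\sqrt k}\Big(\frac k2-\frac k{2^k}\Big).$$
We have $x_js_i=(1-\hat x_j)(1-\hat s_i)/4$, and both $\sum_j\hat x_j$ and $\sum_j\hat s_{j^*}=\sum_i\hat s_i$ have mean zero. Hence
$$\mathbb E\sum_jx_js_{j^*}=\frac k4+\frac{\zeta(1-2^{1-k})\sqrt k}{16}.\tag{9}$$

For every $j$, Alice performs a Bell measurement on $C_jH_{j^*}$. She announces all outcomes and keeps $A'=P^k$. If $W_{j^*}$ is not erased, Bob recovers $|u_j,y_j\rangle$, reads $y_j$, and removes the error on $Q_j$.

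Let $J$ be the set of $j$ for which $x_j=1$ and $W_{j^*}$ is erased. Bob knows $J$. Given $J$ and $v$, the state of $P^kQ^k$ is a mixture of at most $q^{|J|}$ maximally entangled states. By data processing, Alice's instrument therefore has coherent information at least $(40k-\mathbb E|J|)L$.

The erasures of probability $\lambda$ are independent of the hints, so $\mathbb E|J|=\frac k2-(1-\lambda)\mathbb E\sum_jx_js_{j^*}$. The claim follows from (3), (9), and $(1-\lambda)\zeta(1-2^{1-k})\ge0.6$. ∎

### C. Upper bound with an anti-degradable helper

We need three lemmas. The first two are proved in Appendix B. The first says that random Weyl errors can be identified when they act on a state of low entropy.

**Lemma 6.** *Let $K\in\mathbb F_q^n$ be classical and arbitrarily correlated with $N=A'Q_1\cdots Q_n$ in a state $\omega$, where $|Q_j|=q^{40}$. Draw $V_1,\dots,V_n\in\mathbb F_q^{80}$ uniformly and independently, and apply $\Gamma_{K_jV_j}$ to each $Q_j$. The resulting state $\hat\omega$ satisfies*
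$$S(K|NV)_{\hat\omega}\le n+\tfrac1{40}S(N)_\omega .$$

The second bounds the entropy left after random measurements in terms of correlations with a third system.

**Lemma 7.** *In any state on $C_1\cdots C_nWN$ with $|C_j|=q$, measure each $C_j$ in a basis $U_j$ drawn uniformly and independently from a complete set of mutually unbiased bases. The outcomes $Y=(Y_1,\dots,Y_n)$ satisfy*
$$S(WY|U)\ge nL-n+\tfrac12I(N:W).$$

The third limits the value of one hint.

**Lemma 8.** *Let $f$ be a function from qubit states to $[0,\ell]$ that satisfies (4). For $0\le\theta\le\frac12$,*
$$f(\psi_1)\ge(1-\theta)\,\frac{f(\psi_0)+f(\psi_1)}2-\frac\ell2\min\Big\{\frac1{\sqrt k},\frac1{2\theta k}\Big\}-1,$$
*where the minimum is $1/\sqrt k$ if $\theta=0$.*

**Proof.** By (7) there are states $\Delta_\pm$ and a number $0\le\mu\le\min\{1/\sqrt k,1/(2\theta k)\}$ with
$$(1-\theta)\psi_0+(\mu+2\theta)\Delta_-=(1+\theta)\psi_1+\mu\Delta_+ .$$
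Both sides have trace at most $2$. Normalize, and apply the first inequality of (4) to the left side and the second to the right side. This gives $(1-\theta)f(\psi_0)\le(1+\theta)f(\psi_1)+\mu\ell+2$. Add $(1-\theta)f(\psi_1)$ to both sides and divide by $2$. ∎

**Proposition 9.** *Let $\beta'$ be any state that is anti-degradable across $GH:W$ and has $S(W)_{\beta'}\le\frac{1-\lambda}2L+1$. Then*
$$E_{D,\to}(\gamma\otimes\beta')\le\Big(R_0+\frac2{80\sqrt k}\Big)L+\frac52 .$$

**Proof.** Fix $n$ and an instrument with outputs $A'M$ on Alice's part of $(\gamma\otimes\beta')^{\otimes n}$. The letters $Q,W,X,U,V,Y$ now denote $n$-tuples. Put
$$N=A'Q,\qquad Z=MX,\qquad K_j=X_jY_j .$$
Let $\hat\omega$ be the output state, with $Y$ retained as an extra classical register. Let $\omega$ be the output when the Weyl operators are omitted from $\gamma$. We use three facts.

* **(a)** The Weyl operators commute with the instrument. So $\hat\omega$ is obtained from $\omega$ by applying $\Gamma_{K_jV_j}$ to each $Q_j$. In $\omega$, the register $V$ is independent of everything else.
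* **(b)** We can generate $\omega$ by starting with $\Phi_{C_j\hat C_j}$, applying the instrument, and only then drawing $U_j$ and measuring $\hat C_j$ in the complex conjugate of basis $U_j$. The conjugate bases are again mutually unbiased. In particular, $U$ is independent of $NWZ$ in $\omega$.
* **(c)** Using the symmetric extension of $\beta'$ adds a system $W'$ that is exchangeable with $W$. This symmetry survives conditioning on classical registers, and holds whatever states are supplied on the $F_j$. By weak monotonicity, $S(N|WZUK)_\omega\ge0$ and $S(N|WZUY)_\omega\ge0$.

Entropies without a subscript refer to $\omega$. Define
$$\Sigma=S(NK|WZU),\qquad b=S(N|WZ),\qquad \iota=I(N:W|Z),\qquad r=S(Y|WZU)-\tfrac12nL .$$

*Step 1: reduction to $\Sigma$.* By (a), $S(NK|WZUV)_{\hat\omega}=\Sigma$. Apply Lemma 6 for each value of $Z$, and note that $S(N|Z)=b+\iota$. This gives
$$S(N|WZUV)_{\hat\omega}\ge\Sigma-S(K|NZV)_{\hat\omega}\ge\Sigma-n-\frac{b+\iota}{40}.$$
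Since $S(Q|WZUV)_{\hat\omega}\le40nL$, the coherent information of the instrument satisfies
$$I_c(A'\rangle QWZUV)_{\hat\omega}\le40nL-\Sigma+\frac{b+\iota}{40}+n.\tag{10}$$

*Step 2: a lower bound on $r$.* By (b), Lemma 7 applies for each value of $Z$ and gives $S(WY|ZU)\ge nL-n+\iota/2$. Also $S(W|ZU)\le S(W)\le n\big(\frac{1-\lambda}2L+1\big)$. Subtracting,
$$r\ge\frac\lambda2nL+\frac\iota2-2n.\tag{11}$$

*Step 3: a first lower bound on $\Sigma$.* By (c), $\Sigma\ge S(K|WZU)$. The string $K_{<j}$ is a function of $Y_{<j}$ and $X$, and $X_j$ is uniform. The chain rule therefore gives
$$S(K|WZU)\ge\sum_jS(K_j|Y_{<j}WZU)=\frac12\sum_jS(Y_j|Y_{<j}WZU,\,X_j=1).\tag{12}$$
For a qubit state $\xi$, let
$$f_j(\xi)=S(Y_j|Y_{<j}WMX_{\ne j}U)-\tfrac12L,$$
evaluated when $\xi$ is supplied on $F_j$ in the preparation of $\omega$. The underlying state is affine in $\xi$, so $f_j$ satisfies (4).

Clearly $f_j\le L/2$. Condition on $Y_{<j}MX_{\ne j}U_{\ne j}$, apply (6) to $\hat C_jWW'$, use the symmetry (c), and average over $u\ne u'$. This shows that $f_j\ge0$.

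In the preparation of $\omega$, the bit $X_j$ affects the other systems only through $F_j$. Thus the $j$th entropy on the right of (12) is $\frac L2+f_j(\psi_1)$, and
$$r=\sum_j\frac{f_j(\psi_0)+f_j(\psi_1)}2\ge0 .$$
Lemma 8 with $\ell=L/2$ and $\theta=10/\sqrt k\le\frac12$ now yields
$$\Sigma\ge\frac{nL}4+\frac{1-\theta}2\,r-\frac{nL}{160\sqrt k}-\frac n2.\tag{13}$$

*Step 4: a second lower bound on $\Sigma$.* By (b), $\Sigma=b+S(K|NWZU)$. Inequality (12) also holds with $N$ added to the conditioning. Apply Lemma 8, with parameter $0$ in place of $\theta$ and with $\ell=L$, to the functions $\xi\mapsto S(Y_j|Y_{<j}NWMX_{\ne j}U)$. We obtain
$$S(K|NWZU)\ge\frac12S(Y|NWZU)-\frac{nL}{4\sqrt k}-\frac n2 .$$
By (c),
$$S(Y|NWZU)=S(Y|WZU)+S(N|WZUY)-b\ge\tfrac12nL+r-b.$$
Hence
$$\Sigma\ge\frac{nL}4+\frac r2+\frac b2-\frac{nL}{4\sqrt k}-\frac n2.\tag{14}$$

*Step 5: combination.* Average (13) and (14) with weights $\frac{19}{20}$ and $\frac1{20}$, using $r\ge0$:
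$$\Sigma\ge\frac{nL}4+\frac{1-\theta}2\,r+\frac b{40}-\frac{3nL}{160\sqrt k}-\frac n2 .$$
Since $\theta\lambda/4=1/(160\sqrt k)$ and $\iota\ge0$, inequality (11) gives
$$\frac{1-\theta}2\,r\ge\frac\lambda4nL-\frac{nL}{160\sqrt k}+\frac\iota{40}-n .$$
Therefore
$$\Sigma-\frac{b+\iota}{40}\ge\frac{1+\lambda}4nL-\frac{2nL}{80\sqrt k}-\frac{3n}2 .$$
Insert this in (10). Since $n$ and the instrument were arbitrary, (3) gives the claim. ∎

### D. Proof of Theorem 4

If $d<2^{125}$, then $c\log d<4$ and a maximally entangled $\rho$ suffices. Otherwise, Bertrand's postulate gives a prime $q$ with $\frac12d^{1/125}\le q\le d^{1/125}$. Put $k=\lceil800/\varepsilon\rceil$, so that $k\ge400$ and $\sqrt k\le29/\sqrt\varepsilon$.

*A little noise makes the helper anti-degradable.* Let
$$\beta'=\Big(1-\frac\varepsilon4\Big)\beta+\frac\varepsilon4\,\pi_G\otimes\pi_H\otimes|\bot\rangle\langle\bot|=\alpha_G\otimes\Phi_{HW}+\alpha'_G\otimes\pi_H\otimes|\bot\rangle\langle\bot|,$$
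where the second equality defines $\alpha$ and $\alpha'$. By (7), $\psi_0-(1-2\lambda)\psi_1\ge-\frac{200}k\mathbb 1\ge-\frac\varepsilon4\mathbb 1$. Thus
$$\alpha'-\alpha=\frac12\Big(1-\frac\varepsilon4\Big)\big(\psi_0-(1-2\lambda)\psi_1\big)+\frac\varepsilon8\mathbb 1\ge0 .$$
Writing $\bot$ for $|\bot\rangle\langle\bot|$, the state
$$\alpha\otimes\big(\Phi_{HW}\otimes\bot_{W'}+\Phi_{HW'}\otimes\bot_W\big)+(\alpha'-\alpha)\otimes\pi_H\otimes\bot_W\otimes\bot_{W'}$$
is a symmetric extension of $\beta'$. Moreover $S(W)_{\beta'}\le(\operatorname{Tr}\alpha)L+1\le\frac{1-\lambda}2L+1$. Propositions 5 and 9 give
$$E_{D,\to}(\gamma\otimes\beta)-E_{D,\to}(\gamma\otimes\beta')\ge\frac L{80\sqrt k}-\frac52\ge\frac{\sqrt\varepsilon\,L}{2320}-\frac52.\tag{15}$$

*Dimensions.* Bob's systems have total dimension $2(q+1)^2q^{120}\le q^{125}\le d$, and Alice's have $4q^{42}\le d$. Give Alice a maximally mixed ancilla $O$ of dimension $\lfloor d/(4q^{42})\rfloor$, so that her total dimension lies in $[d/2,d]$. Embed both sides in $\mathbb C^d$. Neither step changes $E_{D,\to}$. Put
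$$\rho=\gamma\otimes\beta\otimes\pi_O,\qquad\sigma=\gamma\otimes\beta'\otimes\pi_O=\Big(1-\frac\varepsilon4\Big)\rho+\frac\varepsilon4\,\xi .$$
Alice's marginal of the state $\xi$ is $\gamma_F\otimes\pi_{CPGHO}$, so $\xi_A\le4\pi_A$, where $\pi_A=\mathbb 1/d$.

*Conversion to the stated noise.* Define $p\in(0,1]$ by $(1-p)(1-\varepsilon/4)=1-\varepsilon$. With probability $p$, let Alice replace her share of $\sigma$ by the state $\frac1p\big(\varepsilon\pi_A-(1-p)\frac\varepsilon4\xi_A\big)$. This local operation produces $(1-\varepsilon)\rho+\varepsilon\chi$ for a state $\chi$ with $\chi_A=\pi_A$.

Next, give Bob a classical bit that says which of the two terms occurred. Conditioning on $n$ classical bits raises the coherent information by at most $n$, so by (3) this raises $E_{D,\to}$ by at most $1$. Bob can now replace his share of $\chi$ by $\tau_B$ and discard the bit. Hence
$$E_{D,\to}\big((1-\varepsilon)\rho+\varepsilon\,\pi_A\otimes\tau_B\big)\le E_{D,\to}(\sigma)+1 .$$
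Combine this with (15) and $L\ge\frac1{125}\log d-1$. The loss is at least $\sqrt\varepsilon\log d/290000-4$. ∎

### E. Consequences

The theorem limits every estimate of $E_{D,\to}$ that is linearly continuous, whether it is an upper or a lower bound.

**Corollary 10.** *Let $a\ge1$, and let $\mathcal U$ be a function on $d\otimes d$ states such that $|\mathcal U(\rho)-\mathcal U(\sigma)|\le\frac a2\|\rho-\sigma\|_1\log d+a'$ for all $\rho,\sigma$. Then some state $\rho$ has*
$$|\mathcal U(\rho)-E_{D,\to}(\rho)|\ge\frac{c^2}{8a}\log d-2-\frac{a'}2 .$$

**Proof.** Take $\varepsilon=(c/2a)^2$ in Theorem 4. The errors of $\mathcal U$ on the two states sum to at least $(c\sqrt\varepsilon-a\varepsilon)\log d-4-a'$. ∎

**Remark 2.** No fixed block length exhibits the square root. For instruments on $n$ copies with one Kraus operator per outcome, $|I_c|\le n\log|A|$. The $n$-copy states are at distance at most $\min\{1,n\varepsilon\}$. By (16) below, $\frac1nE^{(1)}_{D,\to}(\rho^{\otimes n})$ therefore changes by at most $2n\varepsilon\log|A|+2$.

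**Remark 3.** The helper $\beta$ is almost useless by itself: Proposition 3 gives $E_{D,\to}(\beta)\le\frac\varepsilon2\log(2q)+2$. Yet by (15), next to $\gamma$ it is worth at least $\sqrt\varepsilon\log q/2320-5/2$ more than its anti-degradable neighbour $\beta'$. So the linear estimate (1) does not extend to the value of a state as a helper for another state.

## IV. Concluding remarks

The one-way distillable entanglement obeys linear continuity bounds around anti-degradable states, and between states with the same marginal for Alice. For general pairs in large dimension, the correct order is $\sqrt\varepsilon\log d$. In particular, a component with no entanglement at all can remove far more distillable entanglement than its weight suggests.

Three questions remain open. First, our example needs dimension exponential in $\varepsilon^{-1/2}$, so it does not determine the behaviour as $\varepsilon\to0$ in a fixed dimension. Second, both of our states have large distillable entanglement. We do not know whether (1) remains true when the anti-degradable set is replaced by the set of all states with $E_{D,\to}=0$. Third, our converse relies on one-way communication, and does not decide whether the square root in the two-way bound of [9] is needed.

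## Appendix A. Proof of Propositions 1, 2 and 3

We use the argument of Alicki, Fannes and Winter [4], [5]. Suppose that $-f$ satisfies (4), and that $\rho-\sigma=\varepsilon(\Delta_+-\Delta_-)$ with states $\Delta_\pm$. Evaluating $f$ on $(\rho+\varepsilon\Delta_-)/(1+\varepsilon)=(\sigma+\varepsilon\Delta_+)/(1+\varepsilon)$ gives
$$f(\rho)-f(\sigma)\le\varepsilon\big(f(\Delta_+)-f(\Delta_-)\big)+g(\varepsilon).\tag{16}$$
Such a decomposition exists with $\varepsilon=\frac12\|\rho-\sigma\|_1$, and $g$ is increasing.

**Proof of Proposition 1.** Fix an instrument $T$ on $n$ copies and a position $i$. Let $f(\xi)=I_c(A'\rangle B^nM)$, evaluated on $T(\rho^{\otimes(i-1)}\otimes\xi\otimes\sigma^{\otimes(n-i)})$. With $R=MB_{\ne i}$,
$$f(\xi)=I_c(A'\rangle R)+I(A':B_i|R).$$
The first term depends only on $\xi_A$. Since $\rho_A=\sigma_A$, it is the same for $\Delta_+$ and $\Delta_-$. The second term is nonnegative and at most $I(A'R:B_i)\le I(A:B)_\xi\le2\log d$. By (16), $f(\rho)-f(\sigma)\le2\varepsilon\log d+g(\varepsilon)$. Sum over $i$, use (3), and then exchange $\rho$ and $\sigma$. ∎

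**Proof of Proposition 2.** We use the filter of Datta and Renner [14]. Let $\Delta=(\sigma_A-\rho_A)_+$ and $\Theta=\rho_A^{1/2}(\rho_A+\Delta)^{-1/2}$, with the inverse taken on the support. Then $\Theta$ is a contraction and $\Theta\sigma_A\Theta^\dagger\le\rho_A$. For $\bar\Theta=(\Theta+\Theta^\dagger)/2\le\mathbb 1$,
$$1-\operatorname{Tr}\bar\Theta\sigma_A\le\operatorname{Tr}(\mathbb 1-\bar\Theta)(\rho_A+\Delta)=1+\operatorname{Tr}\Delta-\operatorname{Tr}\rho_A^{1/2}(\rho_A+\Delta)^{1/2}\le\varepsilon .$$
Let $\Lambda$ be the channel on $A$ that applies $\Theta$ and, on failure, prepares the state proportional to $\rho_A-\Theta\sigma_A\Theta^\dagger$ (any state if this operator is zero). Then $\Lambda(\sigma_A)=\rho_A$.

The root fidelity between a purification of $\sigma$ and its image under $\Lambda$ is at least $|\operatorname{Tr}\Theta\sigma_A|\ge1-\varepsilon$. So $\frac12\|\Lambda(\sigma)-\sigma\|_1\le\sqrt{2\varepsilon}$, and $\frac12\|\Lambda(\sigma)-\rho\|_1\le\delta$. Proposition 1 gives
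$$E_{D,\to}(\sigma)\ge E_{D,\to}(\Lambda(\sigma))\ge E_{D,\to}(\rho)-2\delta\log d-g(\delta).$$
Exchange $\rho$ and $\sigma$ to finish. ∎

**Proof of Proposition 3.** *Set distance.* Purify each of $n$ copies of $\rho$, fix an instrument, and put $R_i=MB_{<i}E_{>i}$. Weak monotonicity and the telescoping identity of [10] give
$$2I_c(A'\rangle B^nM)\le S(A'|E^nM)-S(A'|B^nM)=\sum_i\big[S(A'|E_iR_i)-S(A'|B_iR_i)\big].$$
For fixed $i$, the systems $A'R_i$ are produced from $A_i$ by a channel. Dilate it to an isometry $A\to A'RR'$. For any state $\xi_{AB}$ with purifying system $E$, apply this isometry and define
$$f(\xi)=\tfrac12\big[I_c(A'\rangle BR)+I_c(A'\rangle BR')\big]=\tfrac12\big[I(A':B|R)-I(A':E|R)\big].$$
The two expressions agree because the state on $A'RR'BE$ is pure. The $i$th summand above equals $2f(\rho)$.

By the first expression, $-f$ satisfies (4). In the second, each conditional mutual information lies in $[0,2\log|A|]$, so $|f|\le\log|A|$. For anti-degradable $\sigma$, data processing gives $f(\sigma)\le0$. Thus (16) yields $f(\rho)\le2\varepsilon_{\rm set}\log|A|+g(\varepsilon_{\rm set})$, and (3) gives the first inequality.

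*Map distance.* Let $\mathcal D$ be optimal. Symmetrizing $\mathcal D_{E\to B'}(\phi_{ABE})$ over $B$ and $B'$ shows that $\sigma=\frac12\big(\rho_{AB}+\mathcal D(\rho_{AE})\big)$ is anti-degradable. It has $\sigma_A=\rho_A$ and is at distance $\varepsilon_{\rm map}/2$ from $\rho$. Apply Proposition 1.

*Optimality.* For $0<\delta\le\frac12$, consider the erasure state $(\frac12+\delta)\Phi+(\frac12-\delta)\pi_A\otimes|\bot\rangle\langle\bot|$ with $|A|=d$. Its coherent information is $2\delta\log d$. Comparison with the state at $\delta=0$ gives $\varepsilon_{\rm set}\le\delta$. Its complementary state $\rho_{AE}$ is the erasure state with parameter $-\delta$, so $\varepsilon_{\rm map}\le2\delta$. Letting $d\to\infty$ shows that neither leading coefficient can be decreased. ∎

## Appendix B. Proof of Lemma 6 and Lemma 7

**Proof of Lemma 6.** Write $\omega_{KN}=\sum_\kappa|\kappa\rangle\langle\kappa|\otimes\omega_\kappa$ and $\Gamma_{\kappa v}=\bigotimes_j\Gamma_{\kappa_jv_j}$. For positive operators let $D(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau)$. By unitary invariance,
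$$S(K|NV)_{\hat\omega}=-\mathbb E_v\sum_\kappa D\Big(\omega_\kappa\,\Big\|\,\sum_{\kappa'}\Gamma_{(\kappa'-\kappa)v}\,\omega_{\kappa'}\,\Gamma_{(\kappa'-\kappa)v}^\dagger\Big).$$
The function $D$ is jointly convex and homogeneous, so we may move the sum over $\kappa$ and the average over $v$ inside. Grouping the differences $\kappa'-\kappa$ by their support $J$ gives
$$S(K|NV)_{\hat\omega}\le-D(\omega_N\|\tau),\qquad\tau=\sum_{J\subseteq[n]}(q-1)^{|J|}\,\pi_{Q_J}\otimes\operatorname{Tr}_{Q_J}\omega_N .$$

Let $\omega_N=\sum_ap(a)|a\rangle\langle a|$ be a spectral decomposition. Put $p_J(a)=\langle a|\pi_{Q_J}\otimes\operatorname{Tr}_{Q_J}\omega_N|a\rangle$ and $\bar p=2^{-n}\sum_Jp_J$. These are probability distributions, and $p_J(a)\le q^{-40|J|}$. Therefore $q^{|J|}p_J(a)\le p_J(a)^{39/40}$, and by concavity
$$\langle a|\tau|a\rangle\le2^n\,\bar p(a)^{39/40}.$$
Dephase in this eigenbasis, and use $\sum_ap(a)\log\bar p(a)\le-S(N)_\omega$:
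$$-D(\omega_N\|\tau)\le S(N)_\omega+n+\tfrac{39}{40}\sum_ap(a)\log\bar p(a)\le n+\tfrac1{40}S(N)_\omega .\qquad∎$$

**Proof of Lemma 7.** By continuity we may assume that the state $\rho$ on $CWN$ is positive definite, where $C=C_1\cdots C_n$. Let $\rho_{u,y}=\langle u,y|\rho_{CW}|u,y\rangle$, an operator on $W$. Then
$$S(WY|U)=-\operatorname{Tr}\Big[\rho_{CW}\sum_{u,y}\frac{|u,y\rangle\langle u,y|}{(q+1)^n}\otimes\log\rho_{u,y}\Big].$$
The operators $|u,y\rangle\langle u,y|/(q+1)^n$ sum to the identity. Apply the operator Jensen inequality to the logarithm, as in [17], and then (5) on each factor. This gives
$$S(WY|U)\ge n\log(q+1)-\operatorname{Tr}\rho_{CW}\log\Xi,\qquad\Xi=\sum_{J\subseteq[n]}\rho_{C_JW}\otimes\mathbb 1_{C_{J^c}}.\tag{17}$$

To bound $\Xi$, we use the operator form of weak monotonicity due to Lin, Kim and Hsieh [18, Lemma 1]. For any positive definite states $\rho_{12}$ and $\sigma_{23}$,
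$$\rho_{12}\otimes\sigma_3^{-1}\le\rho_1\otimes\sigma_{23}^{-1}.\tag{18}$$
Let $\sigma_{WN}$ be the pinching of $\rho_{WN}$ by the spectral projectors of $\rho_W$, and let $\nu$ be the number of these projectors. Then $\sigma_{WN}$ commutes with $\rho_W$, its marginal on $N$ is $\rho_N$, and
$$-\operatorname{Tr}\rho_{WN}\log\sigma_{WN}=S(\sigma_{WN})\le S(WN)+\log\nu .$$
Apply (18) to the systems $(C_J,W,N)$, and again to $(W,C_J)$ with a trivial third system:
$$\rho_{C_JW}\otimes\rho_N^{-1}\le\rho_{C_J}\otimes\sigma_{WN}^{-1},\qquad\rho_{C_JW}\otimes\mathbb 1_N\le\rho_{C_J}^{-1}\otimes\rho_W\otimes\mathbb 1_N .$$
The two left sides commute, and so do the two right sides. The operator geometric mean is monotone in both arguments, and for commuting operators it is the square root of their product. Hence
$$\rho_{C_JW}\otimes\rho_N^{-1/2}\le\mathbb 1_{C_J}\otimes\rho_W^{1/2}\sigma_{WN}^{-1/2}.$$
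After tensoring with $\mathbb 1_{C_{J^c}}$, the right side does not depend on $J$. Summing over $J$,
$$\Xi\otimes\rho_N^{-1/2}\le2^n\,\mathbb 1_C\otimes\rho_W^{1/2}\sigma_{WN}^{-1/2}.$$
Take logarithms, which preserves the order, and then the expectation in $\rho$:
$$-\operatorname{Tr}\rho_{CW}\log\Xi\ge\tfrac12\big[S(N)+S(W)-S(WN)\big]-n-\tfrac12\log\nu .$$
With (17), this proves the lemma up to the term $\frac12\log\nu$. To remove it, apply the result to $\rho^{\otimes t}$, with $nt$ measured systems. Every other term is multiplied by $t$, while $\nu\le(t+1)^{|W|}$. Divide by $t$ and let $t\to\infty$. ∎
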